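# FINITE-SAMPLE DOMINATION BY EMPIRICAL BAYES ESTIMATORS IN THE UNIFORM $U(0,\theta)$ DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

Suppose that $X_i$ is uniform on $(0,\theta_i)$, that the pairs $(X_i,\theta_i)$ are i.i.d., and that the unknown prior of $\theta_i$ has a finite second moment. The parameter $\theta_{n+1}$ is estimated under squared error loss. We ask whether an empirical Bayes estimator can be guaranteed to beat one that ignores the $n$ past observations.

Let $\phi_n$ be the Bayes rule of the nonparametric maximum likelihood estimate of the prior. We show that $\phi_n$ has smaller risk than the maximum likelihood estimator $X_{n+1}$ for every $n\ge1$ and every such prior. The same holds for the total risk at every fixed parameter vector. However, $\phi_n$ does not always beat the best equivariant estimator $3X_{n+1}/2$. We construct an estimator that does so for every $n\ge1$ and every such prior, and that differs from $\phi_n$ with probability $O((\log n)^{3/2}/n)$. In the worst case over priors, this order cannot be lowered.

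## 1. Introduction

Following Robbins (1956), an empirical Bayes (EB) estimator is usually judged by how fast its risk approaches the Bayes envelope. For the family $U(0,\theta)$, Fox (1978) proved convergence. Nogami (1988) obtained the rate $n^{-1/2}$, without smoothness conditions, for priors on a known interval $(0,m)$ with bounded marginal density. Datta (1991) obtained that rate for truncation families, and Benhaddou and Pensky (2012) gave pointwise rates under smoothness.

These rates do not say whether the past observations help at all for a given $n$ and prior. They can do harm: for each $n$ and each window width, the ratio of the risk of Nogami's estimator to that of the single observation $X=X_{n+1}$ is unbounded (Section 2).

We replace the single window in that estimator by a minimum–maximum over all windows. The result, $\phi_n$, is the Bayes rule of the nonparametric maximum likelihood estimate (NPMLE) of the prior. In Section 3 we prove that $\phi_n$, with no modification, dominates $X$.

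A harder benchmark is $3X/2$, which is admissible in a single problem [Karlin (1958)]. In Section 4 we alter $\phi_n$ only when $X$ is among the $O((\log n)^{3/2})$ largest observations. The new estimator beats $3X/2$ at every prior with finite second moment, and its excess risk is $O(n^{-2/3})$ when the prior has bounded support. In Section 5 we show that, for large $n$ and a suitable prior in Nogami's class, every estimator as good as $3X/2$ must differ from $\phi_n$ with probability at least a constant times $(\log n)^{3/2}/n$. Section 6 gives an example.

Domination by pooling independent problems goes back to Stein; see James and Stein (1961). For scale parameters, Berger (1980) and DasGupta (1989) improved on the best equivariant estimator by explicit corrections, which do not aim at the Bayes envelope of a general prior. For rules based on the NPMLE, the available theory bounds the excess risk; see Jiang and Zhang (2009), and Polyanskiy and Wu (2021) for lower bounds. We know of no earlier theorem that an unmodified NPMLE rule dominates the maximum likelihood estimator at every sample size. The nearest in spirit is the exact error control in multiple testing of Soloff, Xiang and Fithian (2024), which also rests on the estimator of Grenander (1956).

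We use unbiased estimation of risk as in Stein (1981), and nearly Bayes priors as in Blyth (1951). Lemmas 4.3 and 5.1 adapt familiar cube-root arguments for monotone estimators [Prakasa Rao (1969), Birgé (1989), Zhang (2002)]. The exponent $2/3$ is the one that theory predicts.

## 2. The empirical Bayes problem

Put $N=n+1$, $X=X_N$ and $\theta=\theta_N$. Let $\mathscr G_2$ be the class of priors $G$ on $(0,\infty)$ with $E\theta^2<\infty$. The marginal density $k(x)=\int_{[x,\infty)}\theta^{-1}dG(\theta)$ is nonincreasing, so $S(x)=P(X>x)$ is convex. The Bayes estimator is [Fox (1978), Nogami (1988)]
$$\phi_G(x)=x+S(x)/k(x),\tag{2.1}$$
which is the zero of the left tangent to $S$ at $x$. Write $R(t,G)=E(t-\theta)^2$ for the risk of $t=t(X_1,\dots,X_N)$, and $R=R(\phi_G,G)$. Then
$$R(t,G)-R=E(t-\phi_G(X))^2.\tag{2.2}$$
The risks of $X$ and $3X/2$ are $\frac13E\theta^2$ and $\frac14E\theta^2$.

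We write $E_{\boldsymbol\theta}$ for expectation with $\theta_1,\dots,\theta_N$ fixed. The ordered observations are $x_1>\dots>x_N$, so that rank 1 is the largest, and $x_{N+1}=0$. The symbols $\wedge$ and $\vee$ mean minimum and maximum. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

Let $T(y)=\#\{i\le N:X_i>y\}$. For $0\le y<z$ with $T(y)>T(z)$, the line through $(y,T(y))$ and $(z,T(z))$ vanishes at
$$\Phi(y,z)=y+\frac{(z-y)T(y)}{T(y)-T(z)}=z+\frac{(z-y)T(z)}{T(y)-T(z)}.\tag{2.3}$$
Nogami's estimator is $\Phi(X,X+h)\wedge m$ for a fixed $h$. If $G$ is degenerate at $\theta<h\wedge m$, this equals $(X+h)\wedge m$ whenever $X$ is not the largest observation. Its risk is then at least $(h\wedge m-\theta)^2/2$, while that of $X$ tends to zero with $\theta$.

For an observed value $x$, define instead
$$\hat\phi(x)=\inf_{z\ge x}\ \sup_{0\le y<x}\Phi(y,z),\qquad \phi_n=\hat\phi(X).\tag{2.4}$$
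This rule is scale equivariant, and $x\le\hat\phi(x)\le x_1$.

Fix $0<m\le\infty$. Let $\hat x_1,\dots,\hat x_{N+1}$ be the greatest convex minorant of the sequence $x_1\wedge m,x_2,\dots,x_{N+1}$. Put $d_j=\hat x_j-\hat x_{j+1}$ for $j\le N$ and $d_{N+1}=0$. Then $d_1\ge\dots\ge d_N>0$.

**LEMMA 2.1.** *For $1\le j\le N$, $\ \hat\phi(x_j)\wedge m=\hat x_j+(j-1)d_j$.*

PROOF. By the last expression in (2.3), it suffices in (2.4) to take $z=x_p$ and $y=x_q$ with $p\le j<q$. Now $\Phi(x_q,x_p)$ is the value at 1 of the line through $(p,x_p)$ and $(q,x_q)$. Replacing $x_1$ by $x_1\wedge m$ changes only the values with $p=1$, and turns the minimum–maximum into $\hat\phi(x_j)\wedge m$.

Let $L$ be the line that agrees with the minorant at $j$ and $j+1$. It lies below the sequence and touches it at some $p_0\le j$ and some $q_0>j$. The value for $(p_0,q)$ is at most $L(1)$, and the value for $(p,q_0)$ is at least $L(1)$. Hence the minimum–maximum is $L(1)$. □

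Let $\hat T$ be the polygon through the points $(\hat x_j,j-1)$. When $m=\infty$, $\hat T/N$ is the survival function of Grenander's maximum likelihood estimator of $k$. By Lemma 2.1, $\hat\phi(x_j)$ is the zero of its left tangent at $x_j$. Thus $\phi_n$ is (2.1) evaluated at the NPMLE of $G$.

The next identity is elementary. Its one-dimensional form appears, for example, in Benhaddou and Pensky (2012, Example 5).

**LEMMA 2.2.** *Let $g_1,\dots,g_N$ be measurable functions of the observations, bounded on bounded sets. Let $g_i(y)$ be the value of $g_i$ when the $i$th observation is replaced by $y$. Then*
$$E_{\boldsymbol\theta}\sum_i(X_i+g_i-\theta_i)^2=\frac13\sum_i\theta_i^2+E_{\boldsymbol\theta}\Delta,\qquad \Delta=\sum_i\Big\{g_i^2-2\int_0^{X_i}g_i(y)\,dy\Big\}.$$

PROOF. Expand the square. Given the other observations, both $(\theta_i-X_i)g_i$ and $\int_0^{X_i}g_i(y)\,dy$ have mean $\theta_i^{-1}\int_0^{\theta_i}(\theta_i-y)g_i(y)\,dy$. □

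## 3. Domination of the maximum likelihood estimator

We allow truncation at any $m\in(0,\infty]$, which need not bound the parameters. The estimate attached to an observation $x$ is $x\vee(\hat\phi(x)\wedge m)$.

Fix the data and label the problems by rank. Write the $i$th estimate as $x_i+g_i$. Since $\hat x_i\le x_i$, Lemma 2.1 gives
$$0\le g_i\le(i-1)d_i.\tag{3.1}$$
We need a lower bound for $g_i(y)$. Fix $2\le j\le N$, $i\le j$ and $y\in(\hat x_{j+1},\hat x_j)$. In the next two proofs we choose the origin and unit of the horizontal axis so that $\hat x_{j+1}=0$ and $\hat x_j=1$. Put $r=d_{j+1}/d_j\in[0,1]$. Let $b=1$ if $i<j$, and $b=2$ if $i=j$.

**LEMMA 3.1.** *In these coordinates,*
$$y+g_i(y)\ge j\Big(y\wedge\frac b2\Big),\tag{3.2}$$
*and, if $r>0$,*
$$y+g_i(y)\ge(j+1)\Big(\frac{y+r}2\wedge\frac{b+r}3\Big)-r.\tag{3.3}$$

PROOF. Let $T'$ be the counting function after $x_i$ is moved down to $y$. To the left of $y$ we have $T'=T$. By convexity, $x_{j+1-p}\ge\hat x_{j+1-p}\ge p$ for $1\le p\le j$. Hence the $j-1$ observations of ranks at most $j$ other than $x_i$, in increasing order, are at least $b,b+1,\dots,b+j-2$. It follows that
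$$T'(z)\ge j-1\quad(y\le z<b),\qquad T'(z)\ge j-2-(z-b)\quad(z\ge b).$$

Consider a line $\ell(z)=(\xi-z)/\sigma$ with
$$0<\sigma\le1,\qquad \ell(y)\le j-1,\qquad \ell(b)\le j-2.\tag{3.4}$$
Then $\ell\le T'$ on $[y,\infty)$. Suppose also that $\ell$ meets $\hat T$ to the left of $y$. We claim that $y+g_i(y)\ge\xi$.

The function $\hat T-\ell$ is piecewise linear, positive at $y$, and zero somewhere to the left of $y$. It is therefore nonpositive at some $w<y$ which is a corner or the left endpoint of $\hat T$. At such a point the minorant touches the data, so
$$\ell(w)\ge\hat T(w)=T(w)=T'(w).$$
For $z\ge y$, the line through $(w,T'(w))$ and $(z,T'(z))$ is thus at most $\ell$ at $w$ and at least $\ell$ on $[z,\infty)$. Its zero is at least $z$, and hence at least $\xi$. By (2.4), the new untruncated estimate is at least $\xi$. Moreover $\xi\le y+(j-1)\sigma\le j\le\hat x_1$, and $\hat x_1$ does not exceed the truncation level. This proves the claim.

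For (3.2), take the line through $(0,j)$ with $\sigma=y\wedge(b/2)$. For (3.3), take the line through $(-r,j+1)$ with $\sigma=\frac{y+r}2\wedge\frac{b+r}3$. Both points lie on $\hat T$, and both lines satisfy (3.4). □

**LEMMA 3.2.** *For all distinct positive observations,*
$$\sum_{i=1}^N\int_0^{x_i}g_i(y)\,dy\ \ge\ \frac58\sum_{j=1}^N(j-1)^2d_j^2.$$

PROOF. We first bound $\int_0^1g_i(y)\,dy$ in the coordinates of Lemma 3.1.

If $i=j$, that lemma gives $g_j(y)\ge(j-1)\{y\vee\frac{y+r}2\}$. Therefore
$$\int_0^1g_j(y)\,dy\ge(j-1)\Big(\frac12+\frac{r^2}4\Big).\tag{3.5}$$

If $i<j$, we claim that
$$\int_0^1g_i(y)\,dy\ge(3j-4)\Big(\frac18+\frac{r^2}{12}\Big).\tag{3.6}$$
For $r\le\frac12$, use (3.3) on $(0,r)$ and (3.2) on $(r,1)$. This gives the lower bound $(3j-4)/8+(j-1)r^2/4$, which implies (3.6). For $r>\frac12$, use (3.3) throughout, to get the lower bound
$$(j+1)\frac{8+16r-r^2}{36}-r-\frac12.$$
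This exceeds the right side of (3.6) by
$$(j-2)\frac{(2r-1)(11-10r)}{72}+\frac{(3r-1)(1-r)}{12}\ \ge\ 0.$$

Add (3.5) to the $j-1$ inequalities (3.6) and return to the original coordinates:
$$\sum_{i\le j}\int_{\hat x_{j+1}}^{\hat x_j}g_i(y)\,dy\ge(j-1)\Big\{\frac{3j}8d_j^2+\frac{3j-1}{12}d_{j+1}^2\Big\}.$$
Now sum over $2\le j\le N$. Since $g_i(y)\ge0$ and $\hat x_i\le x_i$, the left sides add up to at most $\sum_i\int_0^{x_i}g_i$. On the right, the coefficient of $d_j^2$ for $j\ge2$ is
$$\frac{3j(j-1)}8+\frac{(j-2)(3j-4)}{12}=\frac58(j-1)^2+\frac{j+1}{24}.\qquad\square$$

Lemma 3.2 and (3.1) give $\Delta\le-\frac14\sum g_i^2$. For $N\ge2$ we also have $\hat\phi(x_N)=\min_pNx_p/(N+1-p)>x_N$, so $g_N>0$ whenever $x_N<m$. Lemma 2.2 now yields (3.7) below. The last assertion follows by taking $m=\infty$, integrating over the parameters and using symmetry.

**THEOREM 1.** *Let $n\ge1$, $0<m\le\infty$ and $\delta_i=X_i\vee(\hat\phi(X_i)\wedge m)$. For all $\theta_1,\dots,\theta_N>0$,*
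$$E_{\boldsymbol\theta}\sum_i(\delta_i-\theta_i)^2\le E_{\boldsymbol\theta}\sum_i(X_i-\theta_i)^2-\frac14E_{\boldsymbol\theta}\sum_i(\delta_i-X_i)^2,\tag{3.7}$$
*and the last expectation is positive. In particular, $R(\phi_n,G)<\frac13E\theta^2$ for every $G\in\mathscr G_2$.*

The freedom in $m$ extends the comparison to other losses. Let $L_w(\theta,t)=2\int_\theta^t(s-\theta)w(s)\,ds$, with $w\ge0$ nonincreasing. If $w$ is the indicator of $(0,m)$, then
$$L_w(\theta_i,\hat\phi(X_i))-L_w(\theta_i,X_i)=(\delta_i-\theta_i)^2-(X_i-\theta_i)^2.$$
A general $w$ is almost everywhere a mixture of such indicators. Hence the total risk of $\hat\phi$ is at most that of the maximum likelihood estimator under all the losses $L_w$ simultaneously.

## 4. Domination of $3X/2$

We combine $\phi_n$ with a rule that multiplies each observation by a factor depending on its rank.

**LEMMA 4.1.** *Let $\eta_1=0$ and let $\eta_2,\dots,\eta_N$ be real. The rule that attaches the estimate $(\frac32+\eta_j)x_j$ to the observation of rank $j$ has total risk*
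$$\frac14\sum_i\theta_i^2-\sum_{j=2}^N\big\{(j-1)(\eta_j-\eta_{j-1})-\eta_j^2\big\}E_{\boldsymbol\theta}x_j^2.$$

PROOF. An observation of rank at most $j$, when moved into $(x_{j+1},x_j)$, acquires rank $j$. So in Lemma 2.2,
$$\Delta=\sum_j\Big\{(\tfrac12+\eta_j)^2x_j^2-j(\tfrac12+\eta_j)(x_j^2-x_{j+1}^2)\Big\}.$$
The coefficient of $x_j^2$ is $\eta_j^2-\frac14-(j-1)(\eta_j-\eta_{j-1})$. Finally, $E_{\boldsymbol\theta}\sum x_j^2=\frac13\sum\theta_i^2$. □

We next bound the error of $\hat\phi$ in terms of the same moments $Ex_j^2$. Fix $G\in\mathscr G_2$ and let $Q$ be the inverse of $S$ on $(0,1]$. It is convex and decreasing, with $Q(1)=0$. We have $x_j=Q(U_j)$, where $U_1<\dots<U_N$ are uniform order statistics. Put
$$\varphi(u)=Q(u)-uQ'(u-)\quad(0<u\le1),\qquad\varphi(u)=0\quad(u>1).$$
Then $\varphi$ is nonincreasing, $\varphi\ge Q$ on $(0,1]$, and $\phi_G(x_j)=\varphi(U_j)$ almost surely.

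For $0<s<v\le1$, let
$$D(s,v)=\frac{Q(s)-Q(v)}{v-s},\qquad\varphi(s,v)=Q(s)+sD(s,v)=Q(v)+vD(s,v).$$
Convexity gives $\varphi(v)\le\varphi(s,v)\le\varphi(s)$. Let $\beta(s,v)$ be the number of $U_i$ in $[s,v)$, divided by $n(v-s)$. Then (2.3) becomes
$$\Phi(Q(v),Q(s))=Q(s)+\frac{\beta(0,s)}{\beta(s,v)}\,sD(s,v)=Q(v)+\frac{\beta(0,v)}{\beta(s,v)}\,vD(s,v).\tag{4.1}$$

We shall use the following maximal inequality. Take i.i.d. uniform points, with expected number $\nu$ per unit length, and let $B(I)$ count those in an interval $I$. Let $I$ range over the subintervals of the support that have length at least $h$ and a common left endpoint, or a common right endpoint. As $I$ shrinks, $B(I)/|I|$ is a martingale. Doob's inequality gives
$$E\sup_I\Big(\frac{B(I)}{\nu|I|}-1\Big)^2\le\frac4{\nu h}.\tag{4.2}$$

**LEMMA 4.2.** *Let $l$ be a positive integer with $4l\le N$, and let $Z$ be a random variable with values in $[0,1]$. Then*
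$$E\{\varphi(U_{4l})^2Z\}\le4\{2EZ+(2/3)^l\}\,Ex_l^2.$$

PROOF. Let $B$ be the number of $U_i\le s$. This binomial variable satisfies
$$(i+1)P(B\ge i+1)\le E(B;\,B\ge i+1)\le Ns\,P(B\ge i).$$
If $Ns\le2l$, it follows that $P(B\ge4l)\le(2/3)^lP(B\ge2l)$. If $Ns>2l$, then $P(B\ge2l)\ge\frac12$, because a binomial median is at least the integer part of the mean. In both cases,
$$E(Z;\,U_{4l}\le s)\le\{2EZ+(2/3)^l\}P(U_{2l}\le s).$$
Since $\varphi^2$ is nonnegative and nonincreasing, integration over its level sets gives
$$E\{\varphi(U_{4l})^2Z\}\le\{2EZ+(2/3)^l\}E\varphi(U_{2l})^2.$$
By convexity, $x_l\ge(1-U_l/U_{2l})\varphi(U_{2l})$. The ratio $U_l/U_{2l}$ is independent of $U_{2l}$ and has mean $\frac12$. Hence $E\varphi(U_{2l})^2\le4Ex_l^2$. □

**LEMMA 4.3.** *Put $e_j=\hat\phi(x_j)-\phi_G(x_j)$. There is an absolute constant $C_0\ge1$ such that, for every $G\in\mathscr G_2$ and every positive integer $l$ with $16l<N$,*
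$$\sum_{16l<j\le(32l)\wedge N}Ee_j^2\le C_0\,l^{1/3}Ex_l^2.$$

PROOF. For $j>16l$, taking $z=x_{4l}$ in (2.4) gives $\hat\phi(x_j)\le2x_{4l}$. Hence $|e_j|\le2\varphi(U_{4l})$, and
$$Z=\frac1{64l\,\varphi(U_{4l})^2}\sum_{16l<j\le(32l)\wedge N}e_j^2$$
lies in $[0,1]$. By Lemma 4.2 it suffices to show that $EZ\le Cl^{-2/3}$.

Put $a=l/N$, $M=\varphi(8a)$ and $A=[9a,64a]\cap(0,1)$. By Chebyshev's inequality for binomial counts, with probability at least $1-C/l$ we have $U_{4l}\le8a$ and $U_j\in A$ for all $j$ in the sum. By symmetry,
$$EZ\le\frac Cl+\frac1{16a}\int_A\rho(u)\,du,\qquad\rho(u)=E\Big\{1\wedge\frac{(\phi_n-\varphi(u))^2}{M^2}\,\Big|\,S(X)=u\Big\}.\tag{4.3}$$

Condition on $S(X)=u\in A$, and let $1/n\le h\le a$. Let $\zeta$ be the supremum of $|\beta-1|$ over the following pairs:

- $(0,u-h)$, and $(u-h,v)$ for $u<v\le1$;
- if $u+h\le1$, also $(0,u+h)$, and $(s,u+h)$ for $0<s\le u$.

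All these intervals have length at least $h$, so the current observation contributes at most $1/(nh)$ to $\beta$. By (4.2), $E\zeta^2\le C/(nh)$.

Suppose that $\zeta\le\frac12$. In (2.4), take $z=Q(u-h)$ for an upper bound and $y=Q(u+h)$ for a lower bound. The two forms of (4.1) give
$$(1-2\zeta)\varphi(u+h)\le\phi_n\le(1+4\zeta)\varphi(u-h),$$
the left inequality being trivial if $u+h>1$. When $\zeta>\frac12$ we use $1\le4\zeta^2$ instead. Thus, for an absolute constant $C_1$,
$$\rho(u)\le2\omega(u,h)^2+\frac{C_1}{Nh},\qquad\omega(u,h)=\frac{\varphi(u-h)-\varphi(u+h)}M.$$
Since $\rho\le1$, this also holds for $0<h<1/n$ if $C_1\ge2$.

Monotonicity gives $\int_A\omega(u,h)\,du\le2h$. For $\lambda\ge l^{-2/3}$, take $h=1/(N\lambda)\le a$. The subset of $A$ where $\rho>(C_1+2)\lambda$ lies in $\{\omega>\lambda^{1/2}\}$, so its length is at most $2N^{-1}\lambda^{-3/2}$. Integration over $\lambda$ gives
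$$\int_A\rho\le C\big(al^{-2/3}+N^{-1}l^{1/3}\big)\le Cal^{-2/3}.$$
With (4.3), this completes the proof. □

We now define the estimator. Let
$$H_n=\sum_{i=1}^n\frac1i,\qquad\varepsilon_n=\frac1{4H_n},\qquad l=\big\lceil(12C_0/\varepsilon_n)^{3/2}\big\rceil.$$
Put $c_j=C_0j^{1/3}$ for $j\in\{l,2l,4l,\dots\}$ and $c_j=0$ otherwise. Put
$$\eta_j=\sum_{i=2}^j\frac{2\varepsilon_n^2+c_i}{i-1}.$$
If $X$ has rank $j$, define
$$t_n=\begin{cases}(\frac32+\eta_j)X,&j\le16l,\\ \phi_n,&j>16l.\end{cases}\tag{4.4}$$
This estimator is scale equivariant and uses no bound on the support of $G$.

**THEOREM 2.** *For every $n\ge1$ and $G\in\mathscr G_2$,*
$$R(t_n,G)\le\frac14E\theta^2-\frac{\varepsilon_n^2}N\sum_{j=2}^NEx_j^2<\frac14E\theta^2\tag{4.5}$$
*and*
$$P(t_n\ne\phi_n)\le C(\log N)^{3/2}/N.\tag{4.6}$$
*Moreover, $R(t_n,G)\to R$ for every $G\in\mathscr G_2$. If $G$ is supported in $(0,m]$ with $m<\infty$, then $R(t_n,G)-R\le Cm^2n^{-2/3}$.*

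PROOF. We have $\sum_ic_i/(i-1)\le6C_0l^{-2/3}\le\varepsilon_n/2$ and $2\varepsilon_n^2H_n=\varepsilon_n/2$. Thus $0\le\eta_j\le\varepsilon_n$, and
$$(j-1)(\eta_j-\eta_{j-1})-\eta_j^2\ge\varepsilon_n^2+c_j\qquad(2\le j\le N).$$
Let $t_n'$ be the estimator that uses $(\frac32+\eta_j)X$ at every rank. By Lemma 4.1 and symmetry,
$$NR(t_n',G)\le\frac N4E\theta^2-\sum_{j=2}^N(\varepsilon_n^2+c_j)Ex_j^2.$$
Apply (2.2) to $t_n$ and $t_n'$, which agree at ranks up to $16l$. Then use Lemma 4.3 with $l,2l,4l,\dots$ to obtain
$$N\{R(t_n,G)-R(t_n',G)\}\le\sum_{j>16l}Ee_j^2\le\sum_{j=2}^Nc_jEx_j^2.\tag{4.7}$$
Adding the last two displays proves (4.5). The rank of $X$ is uniformly distributed, which gives (4.6).

Next split (2.2) according to the rank of $X$. On the event that the rank is at most $16l$, the squared error is at most the integrable variable $(2X+\phi_G(X))^2$, and the probability of this event tends to zero. Since $jx_j^2\le\sum_iX_i^2$, the second inequality in (4.7) bounds the remaining part by
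$$EX^2\sum_jc_j/j\le\varepsilon_nEX^2\to0.$$
If $G$ is supported in $(0,m]$, the two parts are at most $Cm^2l/N$ and $m^2N^{-1}\sum_{j\le N}c_j$. Both are at most $Cm^2n^{-2/3}$. □

Unlike Theorem 1, Theorem 2 concerns i.i.d. parameters only. We do not claim that $t_n$ improves on $3X/2$ at each fixed parameter vector, and we have not evaluated $C_0$.

## 5. A lower bound for $P(t\ne\phi_n)$

We construct a prior for which $3X/2$ is nearly Bayes. Let $n$ be large and put $\varepsilon=1/\log n$. Define
$$Q(u)=u^{-1/2}(u^\varepsilon-u^{2\varepsilon}),\qquad u_0\le u\le1,$$
and continue $Q$ to $[0,u_0]$ by its tangent at $u_0$. Here $u_0\in(0,1/n)$ is so small that $\frac94u_0^{2\varepsilon}\le\varepsilon/2$.

The function $Q$ is bounded, convex and strictly decreasing, with $Q(1)=0$ and $Q'(1)=-\varepsilon$. Its inverse is therefore the survival function of a nonincreasing density $k\le1/\varepsilon$. This is the marginal density of the prior $dG(\theta)=-\theta\,dk(\theta)$, which has bounded support.

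For $u>u_0$,
$$\big|\varphi(u)-\tfrac32Q(u)\big|=\varepsilon u^{\varepsilon-1/2}|1-2u^\varepsilon|\le\varepsilon u^{\varepsilon-1/2}.$$
For $u\le u_0$, the left side is at most $\varphi(u_0)\le\frac32u_0^{\varepsilon-1/2}$. Squaring and integrating, we obtain from (2.2)
$$\tfrac14E\theta^2-R\le\varepsilon.\tag{5.1}$$

For a fixed $\gamma>0$, put
$$J=(\gamma\log n)^{3/2},\qquad a=J/n,\qquad\tau=J^{-1/3},\qquad M=a^{-1/2}.$$

**LEMMA 5.1.** *There is an absolute constant $p_0>0$ such that, for each $\gamma>0$ and all sufficiently large $n$, the prior above satisfies*
$$P\big(|\phi_n-\phi_G(X)|\ge M\tau\big)\ge p_0a.$$

PROOF. On $[a/2,4a]$ we have $u^\varepsilon\to e^{-1}$ uniformly. Hence, for large $n$, each of $Q$, $-aQ'$ and $a^2Q''$ lies between $cM$ and $CM$ there.

Condition on $S(X)=u\in[a,2a]$. Put $h=a\tau$ and $s=u-h$, so that $nh=\tau^{-2}$. By (2.4) and (4.1),
$$\phi_n\le\sup_{u<v\le1}\Big[\varphi(s,v)+\Big\{\frac{\beta(0,s)}{\beta(s,v)}-1\Big\}sD(s,v)\Big].\tag{5.2}$$
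Here $0<sD(s,v)\le CM$, and $sD(s,v)\ge cM$ if $v\le4a$. Also $\varphi(s)\le\varphi(u)+CM\tau$, and $\varphi(s,v)$ is nonincreasing in $v$. Taylor's formula therefore gives
$$\varphi(s,v)\le\varphi(u)+CM\tau-cM\Big(\frac{v-s}a\wedge1\Big).\tag{5.3}$$

Let $\lambda$ be a large constant, to be chosen below; $c$ and $C$ do not depend on it. Let $W$ be the number of past observations with $S(X_i)\in[s,u]$. By the central limit theorem, the probability of
$$\lambda^2/\tau\le W-nh\le2\lambda^2/\tau\tag{5.4}$$
tends to a positive limit depending only on $\lambda$. This probability does not depend on $u$.

Given such a $W$, the other past values $S(X_i)$ are i.i.d. uniform outside $[s,u]$. Their expected number per unit length is
$$\nu=(n-W)/(1-h)=n(1+o(\tau)).$$
Apply (4.2) to the interval $(0,s)$, and to the subintervals of $(u,1]$ of length at least $h$ with left endpoint $u$ or right endpoint $u+2h$. With conditional probability at least $\frac12$, all these intervals $I$ have counts within $C\tau n|I|$ of $n|I|$.

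If $u<v<u+h$, the interval $(u,v)$ is the difference of two such intervals. So on this event, for every $v\in(u,1]$, the count in $(u,v)$ is at least $n(v-u)-C\tau n(v-s)$. Together with (5.4), this gives
$$\beta(0,s)\le1+C\tau,\qquad\beta(s,v)\ge1-C\tau+\lambda^2\tau\frac h{v-s}.$$

If $v-s\le\lambda h$, the expression in braces in (5.2) is at most $-\lambda\tau/2$, provided $\lambda$ and then $n$ are large. If $v-s>\lambda h$, it is at most $C\tau$, while the last term of (5.3) is at most $-c\lambda M\tau$. In both cases the expression in square brackets is at most $\varphi(u)+(C-c\lambda)M\tau$.

Choose an absolute $\lambda$ for which this is at most $\varphi(u)-M\tau$. Then $\phi_n\le\varphi(u)-M\tau$ with conditional probability at least an absolute constant $p_0>0$. Integrate over $u\in[a,2a]$. □

**THEOREM 3.** *For all sufficiently large $n$ and every $0<m<\infty$, there is a prior $G$ supported in $(0,m)$, with bounded marginal density, such that every estimator $t$ with $R(t,G)\le\frac14E\theta^2$ satisfies*
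$$P(t\ne\phi_n)\ge c\,(\log n)^{3/2}/n.$$
*In particular, $R(\phi_n,G)>\frac14E\theta^2$ for this prior.*

PROOF. First use the prior constructed above, and take $\gamma=p_0/2$. By (2.2), (5.1) and Lemma 5.1,
$$\varepsilon\ge E(t-\phi_G(X))^2\ge M^2\tau^2\{p_0a-P(t\ne\phi_n)\}.$$
Since $\varepsilon/(M^2\tau^2)=a\varepsilon J^{2/3}=\gamma a$, we obtain $P(t\ne\phi_n)\ge p_0a/2$, which is the asserted bound.

Now rescale the prior so that its support lies in $(0,m)$. By equivariance of $\phi_n$, $\phi_G$ and $3X/2$, the quantities $\varepsilon$ and $M^2\tau^2$ in the last display are multiplied by the same factor. The conclusion is unchanged. □

These priors belong to Nogami's class. Her condition (3.2) follows from $S/k\le m$.

Theorems 2 and 3 together give
$$\inf_t\ \sup_{G\in\mathscr G_2}P(t\ne\phi_n)\asymp\frac{(\log n)^{3/2}}n,$$
where the infimum is over all estimators whose risk is at most that of $3X/2$ throughout $\mathscr G_2$. In particular, no alteration of $\phi_n$ at a bounded number of ranks can match $3X/2$ for all $n$ and all these priors.

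## 6. Example

Let $n=1$. The rule (2.4) attaches the estimate $x_1$ to the larger observation and $x_1\wedge2x_2$ to the smaller. At the prior degenerate at 1, used in Nogami's lower bound, $R(\phi_1,G)=\frac14$, whereas $X$ has risk $\frac13$.

For this rule, $\Delta=-x_2^2/2$ and $\sum g_i^2=x_2^2$ on the event $x_1\ge2x_2$, and both quantities are always bounded in absolute value by $Cx_2^2$. Letting one parameter tend to infinity with the other fixed shows that the constant $\frac14$ in (3.7) cannot be replaced by a number greater than $\frac12$.

Finally, Lemma 4.1 with $\eta_2=\frac12$ gives the estimates $3x_1/2$ and $2x_2$. Their total risk is $\frac14(\theta_1^2+\theta_2^2)-\frac14E_{\boldsymbol\theta}x_2^2$. Thus a single past observation already allows an improvement on $3X/2$ at every prior in $\mathscr G_2$.
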